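# Positional strategies without a computable bound: Banach-Mazur games and Petri net specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular set of paths of a finite graph is large exactly when it has probability 1. Varacca and Völzer derived this from positional strategies in Banach-Mazur games, and Brihaye and Menet studied which simple strategies carry it further. We first show that positional strategies suffice for Player 0 for every condition accepted by a monotone Büchi automaton on a countable well-quasi-order. This covers all nondeterministic Petri nets, and it holds for no other countable quasi-order. Our main result is a lower bound. For one fixed one-counter net with eight states, no computable function of the size of the graph bounds the length of the moves that Player 0 needs, even with unlimited memory. Largeness is $\Sigma^0_1$-complete for this net, and the hard instances all have probability 1. For finitely ambiguous nets, by contrast, large sets and sets of probability 1 coincide. For unambiguous nets both properties are decidable.

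## 1 Introduction

A model checker rejects a system as soon as one execution violates the specification, however contrived that execution is. It is often enough to know that the bad executions are negligible, in which case the system is called *fairly correct*. This can be read in two ways. The system is *almost-surely correct* if its good executions have probability 1, and *largely correct* if they form a topologically large set. The second notion is captured by a game: a set is large if and only if Player 0 wins the corresponding Banach-Mazur game [14].

Varacca and Völzer [17] showed that the two notions agree for ω-regular specifications of finite systems. For ω-languages over a finite alphabet this is due to Staiger (see [15]). The proof in [17] relies on the fact that Player 0 can win such games with *positional* strategies [2]. Brihaye and Menet [4] set out to extend the result by comparing several kinds of simple strategies, including those of [10]. They obtained it for countable intersections of ω-regular sets, where positional strategies no longer suffice. They also found an ω-context-free set which is large and has probability 0.

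Their results do not cover specifications which use counters but cannot test them for zero, that is, Petri nets with a Büchi condition. Such specifications are natural for describing resources, and they are far from ω-regular. With a single counter they already define non-Borel sets [8] and have an undecidable universality problem [3].

**Our contributions.** We determine how much of the theory of simple strategies survives for these specifications. The graphs are always finite.

- *Positional strategies suffice for Player 0* whenever the winning condition is accepted by a monotone Büchi automaton on a countable well-quasi-order (Theorem 3.2). Large correctness then implies almost-sure correctness. Both statements fail on every other countable quasi-order (Proposition 3.4).
- *These strategies admit no computable bound.* This is our main result (Theorem 5.1 and Corollary 5.4). It holds for one fixed one-counter net, for strategies with arbitrary memory, and on systems which are almost-surely correct. In particular, one cannot decide whether the two notions of fair correctness agree on a given system.
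- *The two notions coincide for finitely ambiguous nets* (Theorem 4.1), but not for countably ambiguous ones (Example 4.2). For unambiguous nets they are decidable, and a winning strategy can be computed when one exists (Theorem 6.1).

The closest earlier work concerns universality of nets on finite words. Our lower bound uses the error-detecting gadgets of Almagor, Boker, Hofman and Totzke [1]. Section 6 adapts an argument of Czerwiński, Figueira and Hofman [6].

## 2 Banach-Mazur games with well-structured conditions

A *graph* is a finite directed graph $G=(V,E)$ without dead ends, with an initial vertex $v_0$ and a labelling $\lambda:V\to\Sigma$. A *move from* $v$ is a non-empty word $u$ over $V$ such that $vu$ is a path. We write $\Omega_v$ for the set of infinite words $\rho$ such that $v\rho$ is a path, so that $\mathrm{Paths}(G,v_0)=v_0\Omega_{v_0}$.

These spaces carry the topology generated by cylinders. A set is *meagre* if it is a countable union of nowhere dense sets, and *large* if its complement is meagre. A *reasonable* measure $P$ is the law of a Markov chain on $G$ which gives every edge a positive probability.

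In the Banach-Mazur game for $W\subseteq \mathrm{Paths}(G,v_0)$, two players extend a path from $v_0$ by alternately appending moves. Pl. 1 starts, and Pl. 0 wins if the infinite path lies in $W$. A strategy is *positional* if its move depends only on the current vertex. It is *$b$-bounded* if all its moves have length at most $b$, with no restriction on memory. Positional strategies are bounded, since $V$ is finite.

**Theorem 2.1** ([14, 17, 5])**.** *Let $W\subseteq\mathrm{Paths}(G,v_0)$ and let $P$ be reasonable.*

1. *Pl. 0 has a winning strategy if and only if $W$ is large.*
2. *If Pl. 0 has a bounded winning strategy, then $P(W)=1$.*
3. *If $W$ is ω-regular, then $W$ is large if and only if $P(W)=1$. This property is decidable, given a finite Büchi automaton for $W$.*

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $e_0,e_1,\dots$ contains a pair $e_i\le e_j$ with $i<j$. In a wqo, every upward-closed set is generated by finitely many elements, and there is no infinite strictly increasing chain of upward-closed sets. The next definition adds a Büchi condition to the well-structured transition systems of [7].

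**Definition 2.2.** A *monotone automaton* $\mathcal A$ on a countable quasi-order $(C,\le)$ of *configurations* consists of a set $C_0\subseteq C$, an upward-closed set $F\subseteq C$, and relations $\xrightarrow{a}$ on $C$ for $a\in\Sigma$. We require that whenever $c\xrightarrow{a}d$ and $c\le c'$, there is $d'\ge d$ with $c'\xrightarrow{a}d'$. The automaton is *well-structured* if $\le$ is a wqo.

A run is *accepting* if it visits $F$ infinitely often. We write $W(\mathcal A,G)$ for the set of paths from $v_0$ whose label has an accepting run from $C_0$. Infinite branching is allowed, and no effectiveness is assumed.

**Definition 2.3.** A *net with $r$ counters* has a finite set $Q$ of states, an initial state, a set of accepting states, and transitions $(q,a,e,q')$ with *effect* $e\in\{-1,0,1\}^r$. Its configurations are the elements of $Q\times\mathbb N^r$, and its counters start at 0. A transition adds its effect to the counters, and can be executed only if they stay non-negative.

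Nets are the blind counter automata used in [8] to define the ω-languages of Petri nets. We compare configurations with the same state componentwise. By Dickson's lemma, this makes every net well-structured. We identify a run of a net with its sequence of transitions. A net is *unambiguous* if every word has at most one accepting run, and *finitely ambiguous* if every word has finitely many. No uniform bound is required.

For a net $\mathcal A$ and $K\ge1$, let $\mathcal A_K$ be the finite Büchi automaton obtained by lowering to $K$, after each transition, every counter that exceeds $K$. Every run of $\mathcal A_K$ is a run of $\mathcal A$. Hence $W(\mathcal A_K,G)$ is an ω-regular subset of $W(\mathcal A,G)$.

We use the following notation for a monotone automaton, a set $S\subseteq C$ and a finite path $u$, writing $c$ for $\{c\}$.

- $S\cdot u$ is the set of configurations reached from $S$ by reading $\lambda(u)$.
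- $S*u$ is the set of those reached by a run which enters $F$ in at least one of its steps.
- $L_v(S)$ is the set of $\rho\in\Omega_v$ whose label has an accepting run from $S$.

With $S_0=C_0\cdot v_0$, we have $W(\mathcal A,G)=v_0L_{v_0}(S_0)$. For every move $u$ from $v$,

$$\{\rho: u\rho\in L_v(S)\}=L_{\mathrm{last}(u)}(S\cdot u). \tag{2.1}$$

Write $S\sqsubseteq T$ if every element of $S$ is below an element of $T$. By monotonicity, $S\sqsubseteq T$ implies $L_v(S)\subseteq L_v(T)$, and $c\le c'$ implies $c*u\sqsubseteq c'*u$.

Each $L_v(S)$ is analytic, being the projection of a Borel subset of $\Omega_v\times C^\omega$. It is therefore measurable and has the Baire property [12, Section 21]. In particular, it is either meagre or large in some cylinder.

## 3 Positional strategies for well-structured automata

Fix a graph and a monotone automaton. We call $S\subseteq C$ *good at* $v$ if $L_v(S)$ is large in $\Omega_v$. For the sets $S\cdot u$ and $S*u$, the vertex is understood to be $\mathrm{last}(u)$. Goodness is upward closed for $\sqsubseteq$. By (2.1), if $S$ is good at $v$, then $S\cdot u$ is good for every move $u$ from $v$.

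The first step is to produce a good set from a single configuration. This is a category counterpart of an idea used in [5] for finite automata.

**Lemma 3.1.** *If $S$ is good at $v$, then $c*u$ is good for some $c\in S$ and some move $u$ from $v$.*

*Proof.* Every accepting run enters $F$, so
$$L_v(S)=\bigcup_{c\in S}\ \bigcup_{u\text{ move from }v} u\,L_{\mathrm{last}(u)}(c*u).$$
The union is countable, so some $L_{\mathrm{last}(u)}(c*u)$ is not meagre. It is then large in the cylinder of some move $u'$. By (2.1), the set $(c*u)\cdot u'$ is good, and it is contained in $c*uu'$. ∎

**Theorem 3.2.** *Let $\mathcal A$ be well-structured. If $W(\mathcal A,G)$ is large, then Pl. 0 has a positional winning strategy.*

*Proof.* Fix $v\in V$. For each move $u$ from $v$, let
$$U_u=\{c\in C: c*u\text{ is good}\}.$$
This set is upward closed. Moreover $U_u\subseteq U_{uu'}$, because $(c*u)\cdot u'\subseteq c*uu'$. Since $C$ is a wqo, we can choose a move $f(v)$ for which $U_{f(v)}$ is maximal under inclusion. We claim that

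$$\text{every set } S\text{ which is good at }v\text{ contains some }c\text{ such that }c*f(v)\text{ is good.} \tag{3.1}$$

Let $u=f(v)$. The set $S\cdot u$ is good, so Lemma 3.1 gives $d\in S\cdot u$ and a move $u'$ such that $d*u'$ is good. Choose $c\in S$ with $d\in c\cdot u$. Then $d*u'\subseteq c*uu'$, so $c\in U_{uu'}$. By maximality $U_{uu'}=U_u$, which proves (3.1).

Now consider a play $v_0\pi_1u_1\pi_2u_2\cdots$ with $u_n=f(\mathrm{last}(\pi_n))$. The set $S_0$ is good by hypothesis. If $S_{n-1}$ is good, then so is $S_{n-1}\cdot\pi_n$, and (3.1) gives $c_n\in S_{n-1}\cdot\pi_n$ such that $S_n:=c_n*u_n$ is good.

By construction, $c_1$ is reached from $C_0$ along $v_0\pi_1$, and $c_{n+1}$ is reached from $c_n$ along $u_n\pi_{n+1}$ by a run which enters $F$. These finite runs concatenate to an accepting run on the play. ∎

Thus all the notions of simple strategy compared in [4] become equivalent for these conditions. We refer to [4] for those which appear only in the next statement.

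**Corollary 3.3.** *Let $W=W(\mathcal A,G)$ with $\mathcal A$ well-structured, and let $P$ be reasonable. Then $W$ is large if and only if Pl. 0 has a winning strategy of any one of the following kinds: positional, bounded, move-counting, last-move, or an α-strategy for some $\alpha>0$. In that case $P(W)=1$.*

*Proof.* A positional winning strategy yields one of each kind, and each kind yields an ordinary winning strategy [4]. Apply Theorems 3.2 and 2.1. ∎

The hypothesis on the order cannot be weakened at all.

**Proposition 3.4.** *On every countable quasi-order which is not a wqo, there is a monotone automaton $\mathcal A$ such that $W(\mathcal A,G)$ is large and has probability 0. Here $G$ is the complete graph on $\{0,1,2\}$ with loops, labelled by the identity and equipped with the uniform measure.*

*Proof.* Take $e_0,e_1,\dots$ such that $e_n\le e_m$ implies $n\ge m$. Put $\delta(n,0)=\max(n-1,0)$ and $\delta(n,1)=\delta(n,2)=n+1$. Let $C_0=\{e_0\}$, let $F=\{c:c\ge e_0\}$, and let $c\xrightarrow{a}e_{\delta(n,a)}$ whenever $e_n\le c$. This automaton is monotone.

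Its runs stay among the $e_m$, and $e_m\in F$ only for $m=0$. Iterating $\delta$ from 0 gives one run. Since $\delta$ is non-decreasing in $n$, this run has the smallest index at every time. A path is therefore accepted exactly when the iteration returns to 0 infinitely often.

Pl. 0 ensures this by playing enough 0's at each turn. On the other hand, the index is at least the number of 1's and 2's read minus the number of 0's. It therefore tends to infinity almost surely. ∎

For nets, the runs in Theorem 3.2 can be taken in a finite automaton. Write $c\wedge K$ and $S\wedge K$ for the result of lowering to $K$ all counter values above $K$. The next lemma uses the ordering of finite sets of configurations familiar from universality problems [11].

**Lemma 3.5.** *For each $v\in V$, let $\mathcal B_v$ be a family of finite sets of configurations of a net, upward closed for $\sqsubseteq$. There is $K_0\ge 1$ such that $S\in\mathcal B_v$ implies $S\wedge K\in\mathcal B_v$ for all $v$ and all $K\ge K_0$.*

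*Proof.* By Higman's lemma, $\sqsubseteq$ is a wqo on finite sets of configurations. So each $\mathcal B_v$ has finitely many generators. Let $K_0$ bound their counter values. If $T\sqsubseteq S$ for a generator $T$, then $T\sqsubseteq S\wedge K$. ∎

**Proposition 3.6.** *For a net $\mathcal A$, the set $W(\mathcal A,G)$ is large if and only if $W(\mathcal A_K,G)$ is large for some $K$. In particular, largeness is semi-decidable.*

*Proof.* One implication follows from $W(\mathcal A_K,G)\subseteq W(\mathcal A,G)$. For the other, let $f$ be the strategy of Theorem 3.2 and $\ell$ the length of its longest move. Apply Lemma 3.5 to the finite good sets, and put $K=K_0+\ell$. We write $\cdot_K$ and $*_K$ for the operations of $\mathcal A_K$. Goodness still refers to $\mathcal A$.

For a single vertex $v'$ we have $S\cdot_K v'=(S\cdot v')\wedge K$. So $\cdot_K$ preserves goodness along every move.

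Suppose that $\mathcal A$ executes at most $\ell$ transitions from a configuration $c$ of $\mathcal A_K$. By induction on $i$, the automaton $\mathcal A_K$ can execute the first $i$ of them, and each of its counters is then at least the minimum of $K-i$ and its value in $\mathcal A$. Hence
$$(c*f(v))\wedge K_0\ \sqsubseteq\ c*_Kf(v),$$
and $c*_Kf(v)$ is good whenever $c*f(v)$ is.

The construction at the end of the proof of Theorem 3.2 now gives an accepting run of $\mathcal A_K$ on every play consistent with $f$. Semi-decidability follows from Theorem 2.1(3). ∎

## 4 Link with almost-sure correctness

By Corollary 3.3, large correctness implies almost-sure correctness for every net. The converse holds under a restriction on ambiguity.

**Theorem 4.1.** *Let $\mathcal A$ be a finitely ambiguous net and $P$ a reasonable measure. Then $W(\mathcal A,G)$ is large if and only if it has probability 1.*

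*Proof.* Assume that it has probability 1. Call a finite set $S$ *full at* $v$ if $L_v(S)$ has probability 1 for the chain started at $v$. Fullness is upward closed for $\sqsubseteq$. It passes from $S$ to $S\cdot u$, by (2.1) and because cylinders have positive probability.

Let $K$ be given by Lemma 3.5 for the full sets. As in the previous proof, $S_0\cdot_Ku$ is full for every move $u$ from $v_0$. There are countably many such moves. So for almost every $\rho\in\Omega_{v_0}$, every factorisation $\rho=u\rho'$ satisfies
$$\rho'\in L_{\mathrm{last}(u)}(S_0\cdot_Ku).$$

Fix such a $\rho$. For every $n$, monotonicity gives an accepting run of $\mathcal A$ on $\lambda(v_0\rho)$ whose first $n$ transitions can be executed by $\mathcal A_K$. There are only finitely many accepting runs on this word, so one of them has this property for all $n$. It is an accepting run of $\mathcal A_K$.

Thus the ω-regular set $W(\mathcal A_K,G)$ has probability 1. It is large by Theorem 2.1(3), and so is $W(\mathcal A,G)$. ∎

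**Example 4.2** (**Countably ambiguous net defining a meagre set of probability 1**)**.** Let $G$ be the complete graph on $\{0,1,2\}$ as above. A one-counter net waits in a non-accepting state, and at some time moves to one of three accepting states $q_0,q_1,q_2$, where it stays. In $q_j$, it subtracts 1 on the letter $j$ and adds 1 on the other letters.

An accepting run is determined by $j$ and by the time of the switch, so there are countably many candidates. Each survives only on a nowhere dense set of paths, since a long enough sequence of $j$'s stops it. The set $W$ of accepted paths is therefore meagre.

Under any reasonable measure, the frequencies of the letters converge almost surely, and some $j$ has frequency at most $1/3$. The partial sums of the effects of $q_j$ then tend to $+\infty$. The run which switches to $q_j$ when these sums are minimal is accepting. Hence $P(W)=1$.

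The complement of $W$ is large and has probability 0. So Theorem 3.2 does not extend to complements of net conditions.

## 5 A lower bound on the length of moves

We now show that Theorem 3.2 has no effective version, even if the specification is fixed and only the system varies.

A *machine* $M$ is a deterministic two-counter Minsky machine, started with both counters at 0. Each instruction halts, increments a counter, or tests a counter and decrements it if it is non-zero. For convenience, the first two instructions executed increment the first counter. Let $s(M)\in\mathbb N\cup\{\infty\}$ be the supremum of the sum of the counters along the computation.

Deciding whether $s(M)<\infty$ is $\Sigma^0_1$-hard. Indeed, one can give any machine an extra counter which counts its steps, and then encode all counters into two [13]. The resulting computation is bounded exactly when the original one halts.

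**Theorem 5.1.** *There is a one-counter net $\mathcal N$ with eight states and seven letters with the following property. From every machine $M$ one can compute a graph $G_M$ such that, for $W_M=W(\mathcal N,G_M)$:*

1. *$P(W_M)=1$ for every reasonable measure $P$;*
2. *if $s(M)=\infty$, then $W_M$ is meagre;*
3. *if $s(M)<\infty$, then Pl. 0 has an $(s(M)+3)$-bounded positional winning strategy, and no $b$-bounded winning strategy with $b<s(M)-4$.*

The graph will let the players write attempted computations of $M$. The net first loads some credit, and must then survive every attempt. It survives a wrong attempt by pointing out an error, and pays a penalty for a false accusation. This is the role of the states $\mathsf{pos}_j$ and $\mathsf{neg}_j$ below, which come from [1].

In [1], a short attempt sends the net to a state which accepts everything. That would let Pl. 0 win here in one move. Instead, our net survives a correct attempt by lending one unit of credit for each unit stored by $M$. The graph makes every correct attempt repay the loan.

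**The graph.** The alphabet consists of a letter $a$ and six *operations* $\mathrm{inc}_j$, $\mathrm{dec}_j$, $\mathrm{zero}_j$, for $j\in\{1,2\}$. The vertices of $G_M$ are:

- the initial vertex $v_0$, labelled $a$;
- *program vertices*: one labelled $\mathrm{inc}_j$ for each instruction incrementing counter $j$, and two labelled $\mathrm{zero}_j$ and $\mathrm{dec}_j$ for the two branches of each instruction testing it;
- vertices $d_j$ labelled $\mathrm{dec}_j$ and $z_j$ labelled $\mathrm{zero}_j$, for $j\in\{1,2\}$.

There are edges from $v_0$ to itself and to the vertex of the first instruction. Each program vertex has edges to the vertices, if any, of the instruction that follows it. Each program vertex, as well as $d_1$ and $d_2$, has edges to $d_1$, $d_2$ and $z_1$. Finally, there are edges $z_1\to z_2\to v_0$. Thus $v_0$ can be reached from every vertex in at most three steps.

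A *block* is the label of a non-empty path lying strictly between two consecutive visits to $v_0$. Every block ends with $\mathrm{zero}_1\mathrm{zero}_2$. For a word $w$, let $x_j(w)$ be its number of letters $\mathrm{inc}_j$ minus its number of letters $\mathrm{dec}_j$.

**The net.** The states $\mathsf{wait}$, which is initial, and $\mathsf{load}$ are non-accepting. The accepting states are $\mathsf{idle}$ and the five *entry states* $\mathsf{sum},\mathsf{pos}_1,\mathsf{pos}_2,\mathsf{neg}_1,\mathsf{neg}_2$. In the following table, $o$ ranges over the six operations.

| From | Letter | Effect | To |
|---|---|---|---|
| $\mathsf{wait}$ | any | $0$ | $\mathsf{wait}$ |
| $\mathsf{wait},\mathsf{load}$ | $a$ | $+1$ | $\mathsf{load}$ |
| $\mathsf{load},\mathsf{sum},\mathsf{idle}$ | $a$ | $0$ | any entry state |
| $\mathsf{sum}$ | $o$ | $-x_1(o)-x_2(o)$ | $\mathsf{sum}$ |
| $\mathsf{pos}_j$ | $o$ | $x_j(o)$ | $\mathsf{pos}_j$ |
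| $\mathsf{pos}_j$ | $\mathrm{zero}_j$ | $-1$ | $\mathsf{idle}$ |
| $\mathsf{neg}_j$ | $o$ | $-x_j(o)$ | $\mathsf{neg}_j$ |
| $\mathsf{neg}_j$ | $\mathrm{dec}_j$ | $0$ | $\mathsf{idle}$ |
| $\mathsf{idle}$ | $o$ | $0$ | $\mathsf{idle}$ |

A run never leaves the set of accepting states once it has entered it.

A *crossing* of a block is a sequence of consecutive transitions which reads the block, starts in an entry state, and ends in $\mathsf{sum}$ or $\mathsf{idle}$. A run in the accepting states must use a crossing in order to read a block and the following $a$. Conversely, crossings of successive blocks can be joined by transitions of effect 0, staying in $\mathsf{sum}$ between consecutive $a$'s.

**Lemma 5.2.**

1. *Every block $B$ has a crossing of non-negative effect, all of whose prefixes have an effect of absolute value at most $\min(|B|,s(M))$. For the block $\mathrm{inc}_1\mathrm{inc}_1\mathrm{zero}_1\mathrm{zero}_2$, it can be chosen with effect 1.*
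2. *For every integer $m$ with $1\le m\le s(M)$, there is a block $B_m$ each of whose crossings has negative effect or has a prefix of effect $-m$.*

*Proof.* There are three kinds of crossing.

- The crossing in $\mathsf{sum}$ has effect $-x_1(w)-x_2(w)$ on each prefix $w$.
- A crossing which leaves $\mathsf{pos}_j$ on a letter $\mathrm{zero}_j$ following the prefix $w$ has total effect $x_j(w)-1$.
- A crossing which leaves $\mathsf{neg}_j$ on a letter $\mathrm{dec}_j$ following the prefix $w$ has total effect $-x_j(w)$.

Call the letter following a prefix $w$ an *error* if it is $\mathrm{zero}_j$ and $x_j(w)\ne0$, or if it is $\mathrm{dec}_j$ and $x_j(w)\le0$. Before its first error, a block follows the computation of $M$ and then possibly decreases the counters. So every error-free prefix $w$ satisfies
$$x_1(w),x_2(w)\ge0\qquad\text{and}\qquad x_1(w)+x_2(w)\le\min(|B|,s(M)).$$

1. If $B$ has no error, then $x_1(B)=x_2(B)=0$, and we use $\mathsf{sum}$. If its first error is $\mathrm{zero}_j$ after $w$, then $x_j(w)\ge1$, and we leave $\mathsf{pos}_j$ there. This gives effect 1 for the block in the statement. If its first error is $\mathrm{dec}_j$ after $w$, then $x_j(w)=0$, and we leave $\mathsf{neg}_j$ there. In each case the displayed inequalities bound the effects of the prefixes.

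2. Follow the computation of $M$ until the counters sum to $m$. Then empty them using $d_1$ and $d_2$, and finish with $z_1z_2$. This block has no error, so its crossings of the last two kinds have negative effect. The crossing in $\mathsf{sum}$ has a prefix of effect $-m$. ∎

**Lemma 5.3.** *Let $1\le m\le s(M)$ be an integer. Suppose that a finite path ends in $v_0$ and that all runs on it end with a counter value below $m$. After extending it by a path labelled $(B_ma)^m$, the only configurations reached are $(\mathsf{wait},0)$ and $(\mathsf{load},1)$.*

*Proof.* The word $(B_ma)^m$ does not begin with $a$ and does not contain $aa$. So no run passes from $\mathsf{load}$ to an accepting state while reading it.

A run which is already in an accepting state has to cross $B_m$ a total of $m$ times. With a counter value below $m$, it can only use crossings of negative effect, by Lemma 5.2(2). Its counter would therefore become negative. ∎

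*Proof of Theorem 5.1.*

1. Since $v_0$ is always at most three steps away, a random path almost surely contains infinitely many blocks $X_1,X_2,\dots$. They are independent and identically distributed, have finite expected length, and are independent of the number of initial $a$'s.

   Let $g(B)$ be the effect of the crossing chosen in Lemma 5.2(1). Then $0\le g(X_1)\le|X_1|$, and $g(X_1)=1$ with positive probability. By the strong law of large numbers, almost surely $\frac1n\sum_{i<n}g(X_i)$ tends to a positive limit and $|X_n|/n$ tends to 0. Hence there is $k\ge1$ such that, with positive probability, the label of the path starts with $a^{k+1}$ and
   $$k+\sum_{i<n}g(X_i)\ \ge\ |X_n|\qquad\text{for all }n.$$
   On such a path the net can load $k$ and then execute all the chosen crossings. So $P(W_M)>0$.

   The net can stay in $\mathsf{wait}$ for as long as it likes. Therefore the conditional probability of $W_M$, given a prefix ending in $v_0$, is at least $P(W_M)$. Almost every path has infinitely many such prefixes. By Lévy's zero-one law, the conditional probabilities converge almost surely to the indicator of $W_M$. Thus $P(W_M)=1$.

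2. Let $Z_n$ be the set of paths with an infinite run which is in an accepting state after $n$ letters. Extend any finite path to one of length at least $n$ which ends in $v_0$. As $s(M)=\infty$, we can apply Lemma 5.3 with $m$ above all the counter values reached. This gives a cylinder disjoint from $Z_n$. So $Z_n$ is nowhere dense, and $W_M=\bigcup_nZ_n$ is meagre.

3. Let $s=s(M)$. At each turn, Pl. 0 moves to $v_0$ in one to three steps and then loops there $s$ times. Every resulting play visits $v_0$ infinitely often, and its label contains $a^{s+1}$. The net loads $s$ on this factor and crosses all later blocks by Lemma 5.2(1). So this positional strategy wins.

   Now let Pl. 0 use any $b$-bounded strategy, where $m:=b+5\le s$. At each turn, Pl. 1 returns to $v_0$ in at most three steps and then plays $(B_ma)^m$. We check by induction that all counter values reached at the start of his turn are at most $b+1$. This holds initially. If it holds at some turn, the values are at most $b+4<m$ when he reaches $v_0$. By Lemma 5.3, his move leaves only $(\mathsf{wait},0)$ and $(\mathsf{load},1)$. The reply of Pl. 0 then adds at most $b$.

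   Thus no run is in an accepting state at the end of any move of Pl. 1, and Pl. 0 loses the play. ∎

**Corollary 5.4.** *For the fixed net $\mathcal N$:*

1. *there is no computable function $\beta$ such that Pl. 0 has a $\beta(|V|)$-bounded winning strategy whenever $W(\mathcal N,G)$ is large;*
2. *deciding whether $W(\mathcal N,G)$ is large, given $G$, is $\Sigma^0_1$-complete.*

*Both lower bounds hold on graphs for which $W(\mathcal N,G)$ has probability 1 under every reasonable measure.*

*Proof.* With such a $\beta$, we would have $s(M)\le\beta(n)+4$ whenever $s(M)$ is finite, where $n$ is the number of vertices of $G_M$. We could then decide finiteness by running $M$ until it halts, repeats a configuration, or exceeds this bound. The second item follows from Theorem 5.1 and Proposition 3.6. ∎

With a second counter, almost-sure correctness is undecidable as well.

**Proposition 5.5.** *There is a fixed two-counter net $\mathcal N'$ such that, for every machine $M$ and every reasonable measure, $W(\mathcal N',G_M)$ has probability 1 if $s(M)<\infty$, and probability 0 otherwise.*

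*Proof.* Let the transitions into $\mathsf{load}$ increment both counters. Give every other transition of effect $e$ the effect $(e,-e)$, and when $e=1$ add a copy of it with effect $(0,0)$. Let $W'=W(\mathcal N',G_M)$. The first counter never exceeds the counter of the corresponding run of $\mathcal N$, so $W'\subseteq W_M$.

A run which leaves $\mathsf{load}$ with values $(k,k)$ keeps the sum of its counters equal to $2k$. The paths accepted by such runs thus form an ω-regular set $W'_k$, and $W'=\bigcup_kW'_k$. If $s(M)=\infty$, each $W'_k$ is meagre, and so has probability 0 by Theorem 2.1(3).

Suppose that $s=s(M)$ is finite. After loading $s$, the net $\mathcal N'$ can imitate $\mathcal N$ with its counter capped at $2s$. From the value $s$, the crossings of Lemma 5.2(1) stay within $[0,2s]$ and end at a value at least $s$. By monotonicity, they can be executed under the cap from any value in $[s,2s]$, and again end at a value at least $s$. So the positional strategy of Theorem 5.1(3) wins for $W'$, and $P(W')=1$. ∎

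## 6 More on unambiguous nets

We close by showing that the lower bound needs ambiguity. The proof transfers to Baire category an argument given in [6] for universality on finite words.

We use the following theorem of Valk and Jantzen [16]: for a Petri net and a set of its transitions, one can compute the minimal markings which admit a firing sequence using each of these transitions infinitely often. It follows that, for a net, one can compute $N$ such that the existence of an accepting run from a configuration $c$ depends only on $c\wedge N$.

**Theorem 6.1.** *Given an unambiguous net $\mathcal A$ and a graph $G$, one can decide whether $W(\mathcal A,G)$ is large, or equivalently whether it has probability 1 under a reasonable measure. If so, one can compute a positional winning strategy for Pl. 0.*

*Proof.* Taking the product with $G$, we may assume that $\mathcal A$ reads the paths of $G$ themselves and that its state records the last vertex read. We can then write $L(c)$ for $L_v(c)$. Call a configuration *reachable* if it is reached on a non-empty finite path from $v_0$.

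Let $D$ be the set of pairs $(c,c')$ with $L(c)\cap L(c')\ne\emptyset$. Let $T$ be the set of configurations from which some word has two accepting runs. Both properties express the existence of an accepting run in a product of $\mathcal A$ with itself. For $T$, the product also records whether the two runs have differed.

We can therefore compute $N$ such that membership in $D$ and in $T$ is invariant under the equivalence
$$c\equiv c'\iff c\wedge N=c'\wedge N.$$
Let $K$ be the number of its classes. Assuming that $W(\mathcal A,G)$ is large, we prove in three steps that $W(\mathcal A_K,G)$ is large.

Call $c$ *live* if $L(c)$ is not meagre. Let $R(c)$ be the set of finite sequences of transitions which can be executed from $c$ and end in a live configuration.

*Step 1: if $c_1\equiv c_2$ are reachable, then $R(c_1)=R(c_2)$.* By passing to their componentwise maximum, it suffices to show that $R(c')=R(c)$ when $c$ is reachable, $c'\ge c$ and $c'\equiv c$. Monotonicity gives $R(c)\subseteq R(c')$.

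Let $S$ be the set of all configurations reached on some path which reaches $c$. This set is good. By unambiguity, $c\notin T$, and $(c,d)\notin D$ for all $d\in S\setminus\{c\}$. The same holds with $c'$ in place of $c$ in $T$ and in the pairs $(c,d)$. So $L(c')\setminus L(c)$ is disjoint from $L(S)$, and is meagre.

Let $\sigma\in R(c')$. The words with an accepting run from $c'$ starting with $\sigma$ form a non-meagre set, so those among them which lie in $L(c)$ also do. For each of the latter, its accepting run from $c$ is also a run from $c'$. Since $c'\notin T$, this run starts with $\sigma$. Hence $\sigma\in R(c)$.

*Step 2: a finite run through reachable live configurations lowers each counter by less than $K$.* Suppose that a factor $\sigma$ of the run leads from $c_1$ to $c_2\equiv c_1$. If $\sigma^n\in R(c_1)$, then $\sigma^n\in R(c_2)$ by Step 1, and so $\sigma^{n+1}\in R(c_1)$. All powers of $\sigma$ can thus be executed from $c_1$, and $\sigma$ has non-negative effect. By repeatedly jumping to the last occurrence of the current class, we split the run into such factors and fewer than $K$ single transitions.

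*Step 3: the cap $K$ loses only a meagre set.* The paths with an accepting run through a reachable configuration which is not live lie in a countable union of meagre sets $uL(c)$. Consider the accepting run on any other path of $W(\mathcal A,G)$. Its first transition has non-negative effect, so by Step 2 none of its factors lowers a counter by $K$.

Under the cap, the value of a counter at time $t$ is the minimum of its value in $\mathcal A$ and of the numbers
$$K+(\text{effect between times }t'\text{ and }t),\qquad t'\le t.$$
All these are non-negative, so the run is a run of $\mathcal A_K$.

Thus $W(\mathcal A,G)$ is large if and only if $W(\mathcal A_K,G)$ is, which is decidable. The equivalence with probability 1 is Theorem 4.1. In the positive case, enumerate the positional strategies until all plays consistent with one of them lie in $W(\mathcal A_K,G)$. Each test is an inclusion between ω-regular sets, and the search ends by Theorem 3.2. ∎

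The results for finite graphs are summarised below. The first row was known [2, 5, 17].

| Specification | Large ⇒ positional strategy | Probability 1 ⇒ large | Deciding largeness |
|---|---|---|---|
| Finite Büchi automata | yes | yes | decidable |
| Unambiguous nets | yes | yes | decidable |
| Finitely ambiguous nets | yes | yes | semi-decidable; decidability left open |
| Arbitrary nets | yes | no | $\Sigma^0_1$-complete, already for one fixed one-counter net |

## References

[1] S. Almagor, U. Boker, P. Hofman, P. Totzke. *Parametrized universality problems for one-counter nets.* CONCUR 2020. arXiv:2005.03435.

[2] D. Berwanger, E. Grädel, S. Kreutzer. *Once upon a time in the West: determinacy, definability, and complexity of path games.* LPAR 2003.

[3] S. Böhm, S. Göller, S. Halfon, P. Hofman. *On Büchi one-counter automata.* STACS 2017.

[4] T. Brihaye, Q. Menet. *Simple strategies for Banach-Mazur games and fairly correct systems.* GandALF 2013. arXiv:1304.5438.

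[5] C. Courcoubetis, M. Yannakakis. *The complexity of probabilistic verification.* J. ACM 42, 1995.

[6] W. Czerwiński, D. Figueira, P. Hofman. *Universality problem for unambiguous VASS.* CONCUR 2020. arXiv:2007.10907.

[7] A. Finkel, Ph. Schnoebelen. *Well-structured transition systems everywhere!* Theoret. Comput. Sci. 256, 2001.

[8] O. Finkel, M. Skrzypczak. *On the expressive power of non-deterministic and unambiguous Petri nets over infinite words.* Fund. Inform. 183, 2021. arXiv:2107.04025.

[9] E. Grädel. *Banach-Mazur games on graphs.* FSTTCS 2008. (General background on these games.)

[10] E. Grädel, S. Leßenich. *Banach-Mazur games with simple winning strategies.* CSL 2012.

[11] P. Jančar, J. Esparza, F. Moller. *Petri nets and regular processes.* J. Comput. System Sci. 59, 1999.

[12] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

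[14] J. C. Oxtoby. *The Banach-Mazur game and Banach category theorem.* In Contributions to the Theory of Games III, Princeton University Press, 1957.

[15] L. Staiger. *Rich ω-words and monadic second-order arithmetic.* CSL 1997.

[16] R. Valk, M. Jantzen. *The residue of vector sets with applications to decidability problems in Petri nets.* Acta Inform. 21, 1985.

[17] D. Varacca, H. Völzer. *Temporal logics and model checking for fairly correct systems.* LICS 2006.
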